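# Asymptotics of Convex Regularization in Convolutional Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact error formulae for regularized regression are well developed for dense random designs. For convolutional designs, Sahraee-Ardakan et al. (2021) obtained one for ridge regression with Gaussian kernels and a diverging number of channels, and asked about other regularizers. This paper determines the time-domain limit law of least squares with a ridge term and any local convex penalty of at most quadratic growth, such as an $\ell_1$ or total variation penalty. The kernel and noise need not be Gaussian. The result holds for many channels at any kernel width, and also for any fixed number of channels, including one, when the width diverges. The estimator behaves like a denoiser in colored Gaussian noise. Its parameters solve frequency-dependent equations, which are shown always to have a solution. With finitely many channels the limit can be random, but it depends on the kernel only through its zero-frequency response.

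## 1 Introduction

Much of our understanding of over-parameterized estimation comes from models whose error can be computed exactly. In these models a large regression problem reduces to denoising in white Gaussian noise, and a few scalar equations determine the noise level. The reduction relies on a design with a great deal of independent randomness.

A convolution has much less, because it applies the same coefficients at every time step. Ridge regression remains tractable, since the Fourier transform splits it into one problem per frequency. Deconvolution in imaging and seismology, however, typically uses penalties that favor sparse or piecewise constant signals, and these couple all frequencies. It also typically involves only a few channels, so no single frequency contains a large random matrix.

**Summary of Contributions.** Theorem 1 goes beyond the main theorem of Sahraee-Ardakan et al. (2021) in four ways.

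- It covers non-smooth convex penalties that couple neighboring samples.
- It allows a fixed number of channels, with no symmetry assumption on the signal or penalty.
- It allows non-Gaussian kernels and noise. With many channels, it allows any kernel width and any stationary signal of finite variance.
- It gives the joint law of signal and estimate over every finite time window.

The model here is real-valued, the ridge parameter is positive, and convergence is in probability. In the Fourier domain we obtain second-order statistics, not the law of individual coefficients.

**Prior Work.** The closest later result is by Daniels et al. (2022). They prove state evolution for approximate message passing (AMP) with Gaussian convolutional layers, when the number of channels diverges and the signal length is fixed.

Gerbelot et al. (2020) analyze separable convex penalties for rotationally invariant designs. Dudeja et al. (2022) extend this to structured designs, assuming i.i.d. signals and randomly signed columns. Such signs destroy the convolutional structure. Gorini et al. (2026) treat first-order methods on Fourier-type matrices after projecting out the constant vector. The same vector causes the random limit found here.

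Non-separable denoisers for dense designs were analyzed by Ma et al. (2017) and Berthier et al. (2017). Millard et al. (2020) proposed a colored state evolution for Fourier sampling and tested it numerically. Sources of the proof techniques are given in Section 4.1.

**Notation.** A *field* is an array in $\mathbb R^{n_x\times T}$, with time taken modulo $T$. Fields carry the inner product $\langle \mathbf F,\mathbf F'\rangle=(n_xT)^{-1}\sum_{j,t}F_{jt}F'_{jt}$ and its norm $\|\cdot\|$. We write $X_{j,t:t+\ell}=(X_{jt},\dots,X_{j,t+\ell})$.

On a probability space with an invertible measure-preserving shift, we identify $f\in L^2$ with the stationary process $f(t)$, where $f(0)=f$. Its spectral measure is defined by $\mathbb Ef(t)f(0)=\int e^{it\omega}d\mu_f$. Leb denotes $d\omega/2\pi$ on the circle. A *filter* is a Borel function with $h(-\omega)=\overline{h(\omega)}$. For $h\in L^2(\mu_f)$, the filtered process is $h\star f$.

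A function $\zeta$ is PL(2) if $|\zeta(a)-\zeta(b)|\le \mathrm{const}\cdot|a-b|(1+|a|+|b|)$.

## 2 Problem Formulation

We observe $\mathbf Y=\mathbf A\mathbf X^0+\boldsymbol\Xi\in\mathbb R^{n_y\times T}$. Here $\mathbf A$ is circular convolution with a known kernel of width $k\le T$:
$$(\mathbf A\mathbf X)_{it}=\sum_{j=1}^{n_x}\sum_{s=0}^{k-1}K_{ijs}X_{j,t+s}.$$
Fix $\lambda>0$, an integer $\ell\ge0$, and a convex function $r:\mathbb R^{\ell+1}\to[0,\infty)$ with $r(v)\le\mathrm{const}\cdot(1+|v|^2)$. The estimator is
$$\widehat{\mathbf X}=\arg\min_{\mathbf X}\ \frac12\|\mathbf Y-\mathbf A\mathbf X\|_{\rm F}^2+\frac\lambda2\|\mathbf X\|_{\rm F}^2+\sum_{j,t}r(X_{j,t:t+\ell}).\tag{1}$$
Ridge regression is the case $r=0$. The elastic net is $r\propto|v_0|$, and total variation is $r\propto|v_1-v_0|$. The growth condition implies that $r$ is PL(2) and that its subgradients grow at most linearly.

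For a stationary process the corresponding penalty is
$$\mathcal R(f)=\mathbb E\Big[\frac\lambda2f(0)^2+r\big(f(0),\dots,f(\ell)\big)\Big].$$
It is continuous and $\lambda$-strongly convex on $L^2$.

## 3 Main Result

### 3.1 Large System Limit

The kernel, signal and noise are independent. The variables $\sqrt{n_yk}\,K_{ijs}$ are independent with mean zero and variance one, and their moments of each order are uniformly bounded. The noise entries are i.i.d. from a fixed law with mean zero and variance $\sigma^2\in[0,\infty)$. We let $T\to\infty$ in one of two regimes.

- **Regime I.** $n_x\to\infty$ and $n_y/n_x\to\delta\in(0,\infty)$. The width $1\le k\le T$ is arbitrary.
- **Regime II.** $n_x$ and $n_y$ are fixed, and $k\to\infty$.

No other relation between the growth rates is required.

#### 3.1.1 Assumptions on the signal

The rows of $\mathbf X^0$ are independent copies of $(x(0),\dots,x(T-1))$, where $x$ is a fixed stationary process with $\mathbb Ex^2<\infty$.

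In Regime II we also assume that $x$ is *mixing of all orders*. This means that for bounded functions $g_1,\dots,g_n$ of finitely many coordinates,
$$\mathbb E\prod_ag_a(t_a)\to\prod_a\mathbb Eg_a\quad\text{as }\min_{a\ne b}|t_a-t_b|\to\infty.$$
Every stationary function of an i.i.d. sequence has this property, and in particular stable autoregressions do.

### 3.2 The Effective Denoising Problem

The two regimes are treated together through the following definitions.

| | Regime I | Regime II |
|---|---|---|
| Number $N$ of channel types | $1$ | $n_x$, one per input channel |
| Random $N\times N$ matrix $\Lambda$ | Marchenko–Pastur variable with mean $1$ and variance $1/\delta$ | $G^*G$, where $G$ is $n_y\times n_x$ with i.i.d. $\mathcal{CN}(0,1/n_y)$ entries |
| $f^\circ$ | $f$ | $f-\mathbb Ef$ |
| Allowed parameters $C$ | $0$ | real positive semidefinite $N\times N$ matrices |
| $C_K$ | $0$ | $\bar K^{\mathsf T}\bar K$, where $\bar K_{ij}=\sum_sK_{ijs}$ |

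Write $\bar f=f-f^\circ$. We identify vectors with diagonal matrices where convenient. For $\kappa\in[\lambda,\infty]^N$, put $R=(I+\Lambda\kappa^{-1})^{-1}$ and
$$\alpha=I-\mathbb ER,\quad c=\mathbb E[R\Lambda],\quad\gamma=(I-\alpha)^{-1}c,\quad\psi=c^{-1}R,\quad\phi=\psi(\gamma-\Lambda).\tag{2}$$
Lemma 1 shows that these are well defined and that $\alpha,c,\gamma$ are diagonal. When $\kappa$ depends on $\omega$, so do they.

**Definition 1.** A *solution with parameter $C$* consists of

- an even Borel function $\kappa(\omega)\in[\lambda,\infty]^N$ and a vector $\eta\in\mathbb R^N$;
- centered stationary Gaussian processes $z_1,\dots,z_N$, independent of $x$, whose covariances tend to zero at large lags in Regime II.

They must satisfy the following conditions. Define
$$\hat x_j=\arg\min_{f\in L^2(x,z_j)}\ \frac12\big\|\sqrt{\gamma_j}\star(f-x-z_j)^\circ\big\|^2+\eta_j\mathbb Ef+\mathcal R(f),\tag{3}$$
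and set $e_j=\hat x_j-x$ and $d_j=e_j^\circ-\alpha_j\star z_j$. Then
$$\mathbb E\,d_j(0)z_j(t)=0\quad\text{for all }t,\tag{4}$$
$$d\mu_{z_j}=\sum_l\mathbb E|\phi_{jl}|^2\,d\mu_{d_l}+\sigma^2\,\mathbb E(\psi\Lambda\psi^*)_{jj}\,d\mathrm{Leb},\tag{5}$$
$$\eta=C\bar e.\tag{6}$$

Thus $\hat x_j$ denoises $x+z_j$ using a frequency-weighted loss. Condition (4) says that $\alpha_j$ is the Wiener filter that predicts the error from the noise.

### 3.3 Asymptotics of the Regularized Estimator

**Theorem 1.** Under the assumptions of Section 3.1, the following hold in both regimes.

(a) For every allowed $C$, a solution exists. The law on pairs of processes
$$P_C=\frac1N\sum_{j=1}^N\mathrm{Law}(x,\hat x_j)$$
is the same for all solutions.

(b) For every $L\ge0$ and every PL(2) function $\zeta$ on $\mathbb R^{2(L+1)}$, the map $C\mapsto\int\zeta\,dP_C$ is Lipschitz, and
$$\frac1{n_xT}\sum_{j,t}\zeta\big(X^0_{j,t:t+L},\widehat X_{j,t:t+L}\big)-\int\zeta\,dP_{C_K}\ \longrightarrow\ 0\quad\text{in probability}.\tag{7}$$

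**Corollary 1.** Let $\widetilde E_j$ be the unitary discrete Fourier transform of row $j$ of $\widehat{\mathbf X}-\mathbf X^0$. Let the $e_j$ come from a solution with parameter $C_K$. For every continuous $h$ on the circle,
$$\frac1{n_xT}\sum_{j,\omega}h(\omega)|\widetilde E_j(\omega)|^2-\frac1N\sum_{j=1}^N\int h\,d\mu_{e_j}\to0\quad\text{in probability}.$$
The choice $h=1$ gives the mean squared error.

**Corollary 2.** In Regime I, relations (2) and (5) reduce to
$$\gamma=1-\frac\alpha\delta,\qquad\kappa=\frac{(1-\alpha)(1-\alpha/\delta)}\alpha,\qquad\mu_z=\sigma^2\,\mathrm{Leb}+\frac1\delta\mu_e.\tag{8}$$

**Remark 1.** In Regime II, $\bar K$ converges in law to a real Gaussian matrix by the central limit theorem. Hence (7) also gives the limiting distribution of the error. Section 5 shows that this distribution can be nondegenerate.

**Remark 2.** If $x$ and $-x$ have the same law and $r$ is even, then $P_C$ does not depend on $C$, so the limit is deterministic. This is proved at the end of Appendix A.

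## 4 Proof

### 4.1 Proof overview

We first obtain a solution from a convex problem on a Hilbert space. This approach to fixed point equations is due to Montanari et al. (2019); see also Bellec and Koriyama (2023). Here there is a multiplier at every frequency, and a sign-flip argument keeps the multipliers away from zero.

Next we describe the limiting action of $\mathbf H=\mathbf A^{\mathsf T}\mathbf A$ on nonlinear functions of the data. We use tree expansions (Bayati et al., 2015), the correspondence between self-avoiding trees and Hermite polynomials (Jones and Pesenti, 2024), and pairing counts of the kind used for Toeplitz matrices (Bryc et al., 2006). With few channels, crossing pairings do not vanish. Lemmas 6 and 7 handle them.

Finally, we solve the optimality conditions exactly in the limit space and transfer the solution to finite size. The iteration used for this is a frequency-dependent form of orthogonal and vector AMP (Ma and Ping, 2017; Rangan et al., 2019). It is started at its distributional fixed point, as in Donoho and Montanari (2016).

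### 4.2 Main Technical Lemmas

**Lemma 1.** The matrices $\alpha,c,\gamma$ are real and diagonal. Uniformly in $\kappa$,
$$0\le\alpha_j<1,\qquad0<c_0\le c_j\le\gamma_j\le1,\qquad\|\phi\|+\|\psi\|\le\mathrm{const}\cdot(1+\|\Lambda\|)^2.$$
Moreover $\alpha=c\kappa^{-1}$, $\mathbb E\phi=0$, and
$$\Lambda\alpha\psi=I-c\psi,\qquad\Lambda(I+\alpha\phi)=\gamma-c\phi,\qquad\mathbb E[\phi^*\alpha c\,\phi]\preceq\gamma.\tag{9}$$

*Proof.* Let $\theta=\kappa^{-1}$. The law of $\Lambda$ is invariant under conjugation by diagonal unitaries, so $\mathbb ER$ and $c$ are diagonal. The matrix
$$R\Lambda=\Lambda^{1/2}(I+\Lambda^{1/2}\theta\Lambda^{1/2})^{-1}\Lambda^{1/2}$$
lies between $\Lambda(I+\Lambda/\lambda)^{-1}$ and $\Lambda$. Since $\mathbb E\Lambda=I$, this gives $c_0\le c_j\le1$. The identity $R=I-R\Lambda\theta$ gives $\alpha=c\theta$ and $\|R\|\le1+\|\Lambda\|/\lambda$.

Next,
$$R_{jj}=[(I+\theta^{1/2}\Lambda\theta^{1/2})^{-1}]_{jj}\ge(1+\theta_j\Lambda_{jj})^{-1}.$$
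By Jensen's inequality $1-\alpha_j\ge(1+\theta_j)^{-1}$, so $\gamma_j\theta_j=\alpha_j/(1-\alpha_j)\le\theta_j$. If $\theta_j=0$, then $\gamma_j=c_j$. In both cases $\gamma_j\le1$, and the norm bounds follow.

We have $\mathbb E\phi=c^{-1}((I-\alpha)\gamma-c)=0$. The two identities in (9) follow from $\psi=(\Lambda\alpha+c)^{-1}$. Finally,
$$0\preceq\mathbb E[(I+\alpha\phi)^*\Lambda(I+\alpha\phi)]=\gamma-\mathbb E[\phi^*\alpha c\,\phi].\qquad\square$$

**Lemma 2 (Existence).** For every allowed $C$ there is a solution.

The proof is in Appendix A.

A *polynomial symbol* is a real linear combination of terms $e^{it\omega}M(\Lambda)$, where $t\in\mathbb Z$ and $M$ is a product of copies of $\Lambda$ and coordinate projections. A *symbol* $\Gamma(\omega,\Lambda)$ is a matrix function that can be approximated by polynomial symbols in each of the norms
$$\Big(\int\mathbb E\big[(1+\|\Lambda\|)^n\|\Gamma\|^2\big]\,d\rho\Big)^{1/2},\qquad n\ge0,\quad\rho\text{ a finite symmetric measure}.$$
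Symbols are closed under such approximation. They are also closed under left multiplication by $\Lambda$ and by bounded diagonal filters, since trigonometric polynomials are dense in $L^2(\rho)$.

The functions $\phi$ and $\psi$ are symbols. Indeed,
$$R=I-\Lambda\theta^{1/2}(I+\theta^{1/2}\Lambda\theta^{1/2})^{-1}\theta^{1/2}.$$
For every $\varepsilon>0$, polynomials approximate $(1+v)^{-1}$ in the norm $\sup_{v\ge0}e^{-\varepsilon v}|\cdot|$, by Bernstein's weighted approximation theorem (see Lubinsky, 2007). This suffices because $\|\Lambda\|$ has an exponential moment.

**Lemma 3 (Limit space).** Let $y$ be a stationary vector process that has $x$ as a coordinate, and that is mixing of all orders in Regime II. There are probability spaces $\Omega_1,\dots,\Omega_N$ with shifts, each carrying $y$ and a closed, shift-invariant, centered Gaussian space $\mathcal G_j$ independent of $y$, for which the following holds.

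Give $\mathcal H=\bigoplus_jL^2(\Omega_j)$ the inner product $N^{-1}\sum_j\mathbb Ef_jf'_j$. Let $\mathcal G=\bigoplus_j\mathcal G_j$ and $\mathcal D=\{f\perp\mathcal G:f=f^\circ\}$. There is a linear, shift-compatible relation "the sequence of random fields $\mathbf F$ *represents* $f\in\mathcal H$" such that:

1. Every $f$ has a representative. The field $\mathbf X^0$ represents $x$, and $\mathbf A^{\mathsf T}\boldsymbol\Xi$ represents some $w\in\mathcal G$.
2. If $\mathbf F^a$ represents $f^a$ for $a\le n$ and $\zeta$ is PL(2), then the average of $\zeta(F^1_{jt},\dots,F^n_{jt})$ over $(j,t)$ converges in probability to $N^{-1}\sum_j\mathbb E\zeta(f^1_j,\dots,f^n_j)$.

For symbols $\Gamma,\Gamma'$ and $d\in\mathcal D$ there are elements $\Gamma\bullet d\in\mathcal H$ and $\Gamma'\bullet w\in\mathcal G$. They are linear in each of $\Gamma,\Gamma',d$, with $I\bullet d=d$ and $I\bullet w=w$. The element $f=\Gamma\bullet d+\Gamma'\bullet w$ satisfies:

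3. $d\mu_{f_j}=\sum_l\mathbb E|\Gamma_{jl}|^2d\mu_{d_l}+\sigma^2\mathbb E(\Gamma'\Lambda\Gamma'^*)_{jj}\,d\mathrm{Leb}$.
4. If $\mathbb E\Gamma=0$, then $f\in\mathcal G$.
5. $h\star f=(h\Gamma)\bullet d+(h\Gamma')\bullet w$ for bounded diagonal filters $h$.
6. For some representative $\mathbf F$ of $f$, the field $\mathbf{HF}$ represents $(\Lambda\Gamma)\bullet d+(\Lambda\Gamma')\bullet w$.

The proof is in Appendix B. Part 6 replaces a bound on the operator norm of $\mathbf H$, which may diverge.

Now fix a solution. Denote its Gaussian processes by $z^0_j$ and take them mutually independent. Apply Lemma 3 to $y=(x,z^0_1,\dots,z^0_N)$. In Regime II this process is mixing of all orders, because distant windows of a Gaussian process with vanishing covariance are asymptotically independent.

**Lemma 4 (Optimality in the limit).** There are $e,u\in\mathcal H$ with the following properties.

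- $(x,x+e_j)$ has the law of $(x,\hat x_j)$.
- $u_j\in\partial\mathcal R(x+e_j)$.
- For some representative $\mathbf F$ of $e^\circ$, the field $\mathbf{HF}$ represents $w-u-\eta$.

*Proof.* Let $\mathcal Z=\{z\in\mathcal G:\mu_{z_j}=\mu_{z^0_j}\text{ for all }j\}$. For $z\in\mathcal Z$, the pair $(x,z_j)$ has the law of $(x,z_j^0)$. So we may define $e(z)$ and $d(z)$ by the same measurable maps as in Definition 1. The optimality condition for (3) is
$$u(z):=\gamma\star(z-e(z)^\circ)-\eta=c\star z-\gamma\star d(z)-\eta\in\partial\mathcal R(x+e(z)),$$
read componentwise. It holds in all of $L^2(\Omega_j)$, since conditioning on $(x,z_j)$ does not increase $\mathcal R$.

Every element of $\mathcal G_j$ is the sum of a linear functional of the process $z_j$ and a centered variable independent of $(x,z_j)$. Hence (4) gives $d(z)\in\mathcal D$. Also $d(z^0)\in\mathcal D$, since it is a function of $y$ that is centered in Regime II. Define
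$$z^{i+1}=\phi\bullet d(z^i)+\psi\bullet w.$$
By (5), Lemma 3(3,4) and induction, $z^i\in\mathcal Z$ for all $i\ge1$.

Write $\|f\|_h^2=\langle f,h\star f\rangle$, and let $\Delta^i$ denote the difference between steps $i+1$ and $i$. The mean of $e(z^i)$ does not depend on $i$. For $i\ge1$, strong convexity and $\mathcal G\perp\mathcal D$ therefore give
$$\lambda\|\Delta^id\|^2\le\lambda\|\Delta^ie\|^2\le\langle\Delta^iu,\Delta^ie\rangle=\|\Delta^iz\|^2_{\alpha c}-\|\Delta^id\|^2_\gamma.$$
Lemma 3(3) and (9) give $\|\Delta^iz\|_{\alpha c}^2\le\|\Delta^{i-1}d\|_\gamma^2$. Since $\gamma\le1$,
$$(1+\lambda)\|\Delta^id\|_\gamma^2\le\|\Delta^{i-1}d\|_\gamma^2.$$
As $\gamma\ge c_0$, the sequence $d(z^i)$ converges. So do $z^i$, $e(z^i)$ and $u(z^i)$. Their limits $d,z,e,u$ have the first two required properties.

The limits also satisfy $z=\phi\bullet d+\psi\bullet w$, so
$$e^\circ=(I+\alpha\phi)\bullet d+(\alpha\psi)\bullet w.$$
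By Lemma 3(6) and (9), a representative $\mathbf F$ of $e^\circ$ can be chosen so that $\mathbf{HF}$ represents
$$(\gamma-c\phi)\bullet d+(I-c\psi)\bullet w=w+\gamma\star d-c\star z=w-u-\eta.\qquad\square$$

### 4.3 Proof of Theorem 1

**Freezing frequency zero.** Let $\mathbf J$ replace each row of a field by its time average. In Regime II, $\mathbf J$ commutes with $\mathbf H$ and $\mathbf{HJ}=C_K\mathbf J$. Hence
$$\mathbf H^C=\mathbf H+(C-C_K)\mathbf J$$
is positive semidefinite. In Regime I put $\mathbf H^C=\mathbf H$. Let $\mathbf E^C$ minimize
$$\mathcal L^C(\mathbf E)=\tfrac12\langle\mathbf E,\mathbf H^C\mathbf E\rangle-\langle\mathbf A^{\mathsf T}\boldsymbol\Xi,\mathbf E\rangle+\mathcal R_T(\mathbf X^0+\mathbf E),$$
where $\mathcal R_T$ is the sum of the last two terms of (1), divided by $n_xT$. Then $\widehat{\mathbf X}=\mathbf X^0+\mathbf E^{C_K}$. Strong convexity gives
$$\lambda\|\mathbf E^C\|\le\|\mathbf A^{\mathsf T}\boldsymbol\Xi\|+\mathrm{const}\cdot(1+\|\mathbf X^0\|),\qquad\lambda\|\mathbf E^C-\mathbf E^{C'}\|\le\|C-C'\|\,\|\mathbf E^{C'}\|.\tag{10}$$
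The right side of the first inequality does not depend on $C$. By Lemma 3(1,2), it converges in probability to a constant.

**An approximate minimizer.** Fix a deterministic $C$ and any solution with this parameter; one exists by Lemma 2. Take $e,u,\mathbf F$ from Lemma 4. Set $\mathbf E=\mathbf F+\bar e$, where $\bar e$ is constant in time, and $\mathbf X=\mathbf X^0+\mathbf E$.

In Regime II, $\|\mathbf{JF}\|$ is at most the norm of the moving average of $\mathbf F$ over any fixed number of steps. Since $(x,z_j^0)$ is mixing, Lemma 3(2) and the mean ergodic theorem give $\|\mathbf{JF}\|\to0$ in probability. Since $C_K$ is tight, (6) gives, in both regimes,
$$\|\mathbf H^C\mathbf E-\mathbf{HF}-\eta\|\to0\quad\text{in probability}.$$

The chain rule for continuous convex integral functionals (Bauschke and Combettes, 2017, Ch. 16) gives $v_0,\dots,v_\ell\in\mathcal H$ with
$$u=\lambda(x+e)+\sum_{a=0}^\ell v_a(-a),\qquad(v_0,\dots,v_\ell)\in\partial r\big((x+e)(0),\dots,(x+e)(\ell)\big)\ \text{ a.s.}$$
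Choose representatives $\mathbf V^a$ of $v_a$, and put $U_{jt}=\lambda X_{jt}+\sum_aV^a_{j,t-a}$. Then $\mathbf U$ represents $u$, so
$$\|\mathbf H^C\mathbf E-\mathbf A^{\mathsf T}\boldsymbol\Xi+\mathbf U\|\to0\quad\text{in probability}.\tag{11}$$

Let $V_{jt}=(V^a_{jt})_a$ and $P_{jt}=\mathrm{prox}_r(X_{j,t:t+\ell}+V_{jt})$. Then
$$V_{jt}+X_{j,t:t+\ell}-P_{jt}\in\partial r(P_{jt}).$$
The proximal map is Lipschitz, and $\mathrm{prox}_r(a+v)=a$ when $v\in\partial r(a)$. By Lemma 3(2), the average of $|P_{jt}-X_{j,t:t+\ell}|^2$ therefore tends to zero.

Apply the subgradient inequality at each $P_{jt}$ and expand the quadratic terms. Using (10) and the fact that $r$ is PL(2), we obtain
$$\mathcal L^C(\mathbf E^C)\ge\mathcal L^C(\mathbf E)+\langle\mathbf H^C\mathbf E-\mathbf A^{\mathsf T}\boldsymbol\Xi+\mathbf U,\mathbf E^C-\mathbf E\rangle+\frac\lambda2\|\mathbf E^C-\mathbf E\|^2-o_P(1).$$
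Minimality and (11) imply $\|\mathbf E^C-\mathbf E\|\to0$ in probability.

**Conclusion.** By Lemma 3(2), the average of $\zeta$ over the windows of $(\mathbf X^0,\mathbf X^0+\mathbf E^C)$ converges in probability to $\int\zeta\,dP_C$. This average does not depend on the chosen solution, which proves (a).

By (10), with probability tending to one the average is Lipschitz in $C$ with a fixed constant. So its limit is Lipschitz, and convergence is uniform on compact sets. Since $C_K$ is tight, we may substitute $C=C_K$. This proves (b). $\square$

*Proof of Corollary 1.* For trigonometric polynomials, the claim is (7) applied to products of two errors. The general case follows by uniform approximation, since (10) bounds the total masses. $\square$

*Proof of Corollary 2.* The Marchenko–Pastur transform $m=\mathbb E(\Lambda+\kappa)^{-1}$ satisfies $1/m=\kappa+(1+m/\delta)^{-1}$. From (2), $\gamma=1/m-\kappa$ and $\alpha=\gamma m$. These give the first two relations in (8).

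Differentiating in $\kappa$ gives
$$\mathbb E\Lambda\psi^2=-\frac{\alpha'}{\alpha^2}=\frac1{1-\alpha^2/\delta},\qquad\mathbb E\phi^2=\frac{\gamma'}{\alpha^2}=\frac{1/\delta}{1-\alpha^2/\delta}.$$
The resulting formulae extend to $\kappa=\infty$ by continuity. Substitute them into (5) and use $d\mu_e=\alpha^2d\mu_z+d\mu_d$, which follows from (4). $\square$

## 5 Examples

**Quadratic penalties.** Let $r(v)=\frac12(\sum_sa_sv_s)^2$, and take $\kappa(\omega)=\lambda+|\sum_sa_se^{is\omega}|^2$ for every type. Then (3) gives $\hat x^\circ=\alpha\star(x^\circ+z)$, so $d=-(1-\alpha)\star x^\circ$. Condition (4) holds, and (5) defines $\mu_z$. In Regime I,
$$d\mu_z=\frac{\sigma^2\,d\mathrm{Leb}+\delta^{-1}(1-\alpha)^2\,d\mu_x}{1-\alpha^2/\delta}.$$
For $r=0$, this is the real, time-domain counterpart of Theorem 1 of Sahraee-Ardakan et al. (2021). Their statement prints $1-\alpha^2$ in the numerator, but their state evolution recursion gives $(1-\alpha)^2$, as here.

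**One channel.** Take $n_x=n_y=1$ and $r=0$, so that $\Lambda$ is a standard exponential variable. Equations (3) and (6) give $\bar e=-\lambda\,\mathbb Ex/(\lambda+C)$. Therefore
$$\|\widehat{\mathbf X}-\mathbf X^0\|^2=\int_0^\infty\frac{\lambda^2\mathrm{Var}(x)+\sigma^2v}{(v+\lambda)^2}e^{-v}dv+\frac{\lambda^2(\mathbb Ex)^2}{(\lambda+\bar K^2)^2}+o_P(1),$$
where $\bar K$ is asymptotically standard normal. The dependence on $C_K$ in Theorem 1 thus cannot be removed.

## 6 Conclusion

**Summary.** Convex regularized deconvolution with a random kernel is asymptotically equivalent to denoising in stationary Gaussian noise. Either many channels or a wide kernel suffices. In the second case, the only remaining randomness is the zero-frequency response.

**Future work.** The proof needs $\lambda>0$, so the pure LASSO and pure total variation estimators are not covered. Convergence rates, complex kernels, and the law of individual Fourier coefficients of nonlinear estimators are also not addressed.

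## Appendix A: Existence of a Solution

This appendix proves Lemma 2.

### A.1 A reference Gaussian process

Let $(f_i)$ be dense in the unit ball of $L^2(x)$. Normalize $\mathrm{Leb}+\sum_i2^{-i}\mu_{f_i^\circ}$ to a probability measure $\mu_0$, and put $\mu=\sum_{n\ge1}2^{-n}\mu_0^{*n}$. Then $\mu*\mu\ll\mu$. Let $W$ be a centered Gaussian process, independent of $x$, with spectral measure $\mu$. Set $s=\sigma(d\mathrm{Leb}/d\mu)^{1/2}$.

Every $f\in L^2(x,W)$ has $\mu_{f^\circ}\ll\mu$. To see this, note that the property defines a closed subspace containing $L^2(x)$. The subspace also contains each product of $g\in L^2(x)$ with a Wick monomial of degree $n\ge1$ in $W$, since the spectral measure of that product is absolutely continuous with respect to $\mu_g*\mu^{*n}$. Together these elements span a dense set.

In Regime II, mixing implies that the Fourier coefficients of $\mu$ tend to zero. The same holds for every finite measure absolutely continuous with respect to $\mu$, by approximating its density with trigonometric polynomials.

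For a filter $h$ with $|h|=1$, substituting $h\star W$ for $W$ defines an orthogonal map $O_h$ of $L^2(x,W)$. It fixes $x$ and constants, commutes with filters, and preserves $\mathcal R$.

### A.2 A convex problem

Let $\Theta=[\Theta_1\ \Theta_2]$ range over pairs of square-integrable complex $N\times N$ matrix functions of $\Lambda$ with $\mathbb E\Theta_1=0$. Write $|\Theta|_j$ for the $L^2$ norm of row $j$. For $p,b\in\mathbb R^N$ define
$$Q(b,\Theta)=\tfrac12\mathbb E\|\Lambda^{1/2}(b+\Theta_1)\|_{\rm F}^2+\tfrac12\mathbb E\|\Lambda^{1/2}\Theta_2-sI\|_{\rm F}^2,$$
$$\Phi(p,b)=\min\{Q(b,\Theta):|\Theta|_j\le p_j\text{ for all }j\},$$
with $\Phi=\infty$ if some $p_j<0$.

By weak compactness, the minimum is attained for $p\ge0$, and $\Phi$ is lower semicontinuous in $(p,b,s)$. It is convex in $(p,b)$ and nonincreasing in $p$. Changing the sign of a column of $\Theta_1$ shows that it is even in each $b_j$. Hence it is nondecreasing in $b\ge0$.

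Decompose $e\in L^2(x,W)^N$ as
$$e_j=p_j\star W+d_j+\bar e_j,$$
with $d_j$ orthogonal to all $W(t)$. Let $b_j=(d\mu_{d_j}/d\mu)^{1/2}$ and
$$F(e)=\int\Phi(\mathrm{Re}\,p,b)\,d\mu+\tfrac12\bar e^{\mathsf T}C\bar e.$$
The map $e\mapsto b$ is pointwise convex and is continuous into $L^2(\mu)$. So $F$ is convex, nonnegative and lower semicontinuous, and $F(0)<\infty$.

Therefore $F(e)+\sum_j\mathcal R(x+e_j)$ has a unique minimizer $e$. Applying a suitable $O_h$ to $e_j$ replaces $p_j$ by $|p_j|$ and does not increase the objective. By uniqueness, $p_j\ge0$.

The subdifferential sum rule gives $u_j\in\partial\mathcal R(x+e_j)$ such that $e$ minimizes $F(\cdot)+\sum_j\langle u_j,\cdot_j\rangle$. Write $u_j=q_j\star W+d'_j+\bar u_j$ and $\beta_j=(d\mu_{d'_j}/d\mu)^{1/2}$. Varying $\mathrm{Im}\,p$ and $\bar e$ shows that $q$ is real and $\bar u=-C\bar e$.

### A.3 Optimality at each frequency

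Let $S_j$ be the real part of the cross-spectral density of $d_j$ and $d'_j$. It satisfies $S_j\ge-b_j\beta_j$.

Fix rational $p',b'\ge0$ and a symmetric Borel set of frequencies. On that set, replace $p$ by $p'$ and $d_j$ by $-(1_{\beta_j>0}\,b'_j/\beta_j)\star d'_j$. Since the set is arbitrary, minimality gives, $\mu$-a.e.,
$$\Phi(p,b)+q\cdot p+\sum_jS_j\le\Phi(p',b')+q\cdot p'-\beta\cdot b'.\tag{12}$$
Monotonicity of $\Phi$ extends (12) to all $p',b'\ge0$. Taking $(p',b')=(p,b)$ gives $S_j=-b_j\beta_j$. Letting $p'_j\to\infty$ gives $q_j\ge0$.

Fix such a frequency, and let $\Theta$ attain $\Phi(p,b)$. By (12), $q_j(p_j-|\Theta|_j)=0$, and $(b,\Theta)$ minimizes
$$Q(b',\Theta')+\sum_jq_j|\Theta'|_j-\beta\cdot b'\qquad\text{over }b'\ge0\text{ and }\Theta'.\tag{13}$$
Put $\kappa_j=q_j/p_j$ if $p_j>0$, and $\kappa_j=\infty$ otherwise, with the convention $\infty\cdot0=0$. For $p_j>0$ we have $q_jv\le\frac12\kappa_jv^2+\frac12q_jp_j$, with equality at $v=|\Theta|_j$. So $(b,\Theta)$ also minimizes
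$$Q(b',\Theta')+\tfrac12\sum_j\kappa_j|\Theta'|_j^2-\beta\cdot b'.\tag{14}$$

Problem (14) separates over the columns of $\Theta'$. By homogeneity, its infimum over $\Theta'$ is a constant plus
$$\sum_l\big(\tfrac12\tilde\gamma_lb_l'^2-\beta_lb'_l\big),\qquad0\le\tilde\gamma_l\le\mathbb E\Lambda_{ll}=1.$$
Hence $\beta_l=\tilde\gamma_lb_l$. Where $b_l=0$ we reset $\tilde\gamma_l=0$, so that it is an even Borel function. Together with $S_l=-b_l\beta_l$, this gives $d'_l=-\tilde\gamma_l\star d_l$.

### A.4 A lower bound on the multipliers

Let $B$ be a symmetric Borel set and $O=O_{1-2\cdot1_B}$. Then $Ou_j\in\partial\mathcal R(x+Oe_j)$, and
$$e_j-Oe_j=2(1_Bp_j)\star W+(d_j-Od_j),$$
$$u_j-Ou_j=2(1_Bq_j)\star W-\tilde\gamma_j\star(d_j-Od_j).$$
Strong convexity yields
$$4\int_Bp_jq_j\,d\mu\ \ge\ \langle u_j-Ou_j,e_j-Oe_j\rangle\ \ge\ \lambda\|e_j-Oe_j\|^2\ \ge\ 4\lambda\int_Bp_j^2\,d\mu.\tag{15}$$
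Thus $\kappa_j\ge\lambda$ a.e., and consequently $|\Theta|_j=p_j$. Set $\kappa_j=\infty$ on the exceptional null set.

If $B\subset\{p_j=0\}$, then (15) gives $Oe_j=e_j$. So $u_j-2(1_Bq_j)\star W$ also lies in $\partial\mathcal R(x+e_j)$. This set is closed and convex. Averaging over nested sets $B$ therefore shows the following.

$(\ast)$ On $\{p_j=0\}$, we may replace $q_j$ by any even Borel function between $0$ and $q_j$, and $u_j$ remains a subgradient.

### A.5 Identifying the solution

Define $\alpha,c,\gamma,\phi,\psi$ from $\kappa$ by (2). Put $Z=[\phi b\ \ s\psi\Lambda^{1/2}]$ and $\tau_j=|Z|_j$.

By (9), the gradient of $Q$ in $\Theta$ at $\alpha Z$ is $[\gamma b\ \ 0]-cZ$. The first term is orthogonal to all allowed directions, since $\mathbb E\Theta_1=0$. Also $\kappa_j\alpha_j=c_j$ when $\kappa_j<\infty$, and $\alpha_j=0$ otherwise. Strict convexity of (14) in $\Theta'$ now gives $\Theta=\alpha Z$. Differentiating in $b_l$ gives $\beta_l=\gamma_lb_l$ where $b_l>0$, so $d'=-\gamma\star d$.

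It follows that $p_j=\alpha_j\tau_j$, and that $q_j=c_j\tau_j$ where $p_j>0$. Where $p_j=0$, perturb row $j$ of $\Theta$ in (13) in the direction of row $j$ of $Z$. This gives $q_j\ge c_j\tau_j$. By $(\ast)$, we may take $q_j=c_j\tau_j$ everywhere. In particular, $\tau_j\in L^2(\mu)$.

Set $z_j=\tau_j\star W$ and $\eta=C\bar e$. Then
$$e_j^\circ=\alpha_j\star z_j+d_j,\qquad\gamma_j\star(z_j-e_j^\circ)-\eta_j=u_j\in\partial\mathcal R(x+e_j).$$
So $x+e_j$ minimizes the objective in (3) over $L^2(x,W)$. Conditioning on $(x,z_j)$ does not increase that objective, so $x+e_j\in L^2(x,z_j)$ by uniqueness.

Conditions (4) and (6) hold by construction, and (5) is the definition of $\tau_j$. In Regime II, the covariance of $z_j$ tends to zero because $\mu_{z_j}\ll\mu$. This proves Lemma 2. $\square$

*Proof of Remark 2.* Under the stated symmetry, the objective of Section A.2 is invariant under $e(x,W)\mapsto-e(-x,-W)$. Its minimizer therefore has mean zero. The solution constructed for $C=0$ then satisfies (6) for every $C$. $\square$

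## Appendix B: The Limit Space

This appendix proves Lemma 3. Extend each row of $\mathbf X^0$ to a copy of $y$, independently across rows and independently of the kernel and noise.

### B.1 Diagrams and pairings

A *diagram* is a finite rooted forest in which every edge joins an *input* vertex to an *output* vertex. Roots are input vertices, and every input vertex has a type in $\{1,\dots,N\}$. A vertex may carry a *mark*. At an input vertex, this is a bounded function of finitely many coordinates of $y$. At an output vertex, it is a bounded function of one noise coordinate.

A *labeling* assigns to each vertex a *site*, meaning a channel of the correct type and a time. An edge whose output end is at $(i,t)$ must have its input end at some $(j,t+s)$ with $0\le s<k$. The edge then *uses* the entry $K_{ijs}$. The *weight* of the labeling is the product of the entries used by its edges and of the marks evaluated at their sites.

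A labeling partitions the edges into blocks according to the entries they use. Given a partition $\pi$ and vertices $v,v'$ in one component, let $L(v,v')\in\mathbb Z^\pi$ count the crossings of each block along the path from $v$ to $v'$. A crossing from output to input counts $+1$, and the reverse counts $-1$.

If $L(v,v')=0$, we call the path *null* and write $v\sim v'$. Equivalent vertices occupy the same site, because a null path crosses each entry equally often in both directions.

**Lemma 5.** Place the roots at independent uniform sites of their types. The expected total weight of the labelings whose partition lies in a given set $\mathcal S$ converges to
$$\sum_{\pi\in\mathcal S\text{ a pairing}}m(\pi)\prod_{\sim\text{-classes }V}\mathbb E\prod_{v\in V}g_v.\tag{16}$$
Here $g_v$ is the mark at $v$, or $1$ if there is none. The factor $m(\pi)$ is the limit of $n_y^{-|\pi|}$ times the number of channel assignments that agree on paired edges, averaged over the root channels.

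In Regime I, $m(\pi)=0$ unless gluing paired edges produces a forest with the roots in different components. In that case $\sim$ is the gluing relation.

*Proof.* Suppose there are $E$ edges. A partition with a singleton block contributes zero. Exploring from the roots shows that a partition with $p$ blocks has $O((n_yk)^p)$ labelings, each of expected weight $O((n_yk)^{-E/2})$. So only pairings survive.

By the same count, we may add the labelings that agree on each pair but have further coincidences, giving them kernel weight $(n_yk)^{-E/2}$. The tap indices $s$ of the pairs then become independent and uniform. Each vertex has a uniform time, so a mark wraps around the end of its row with probability $O(1/T)$.

In Regime II, take two inequivalent vertices. If they lie in different components, their time difference is uniform. Otherwise it is an integer combination of the taps in which some coefficient is $\pm1$ or $\pm2$. As $k\le T$, it lies in any fixed window modulo $T$ with probability $O(1/k)$. Mixing and independence of the rows give (16).

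In Regime I, suppose that the glued graph has $V$ vertices and that there are $c$ roots. The normalized count has order $n_x^{V-c-|\pi|}$. The exponent is negative unless the glued graph is a forest with $c$ components. In a forest, a walk is null exactly when it is closed. Distinct glued vertices receive distinct channels with probability tending to one, which again gives (16). $\square$

Call a pairing *contributing* if its term in (16) is nonzero. We will use two consequences of the lemma.

- In a contributing pairing, a vertex with a centered mark is equivalent to another marked vertex.
- The factor $m$ is multiplicative over edge sets that are paired within themselves and share only a root.

### B.2 Trees and Gaussian variables

A *tree* is a connected diagram with the following properties.

- All marks are centered.
- Every output vertex is either a marked leaf or is unmarked with exactly one child.
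- In Regime II, every non-root leaf is marked.

The *nodes* of a tree are its root, leaves, marked vertices, and vertices with at least two children. The paths between consecutive nodes are its *arms*.

The *field* of a tree at a site is the total weight of the labelings rooted there in which **no arm is null and no two arms use a common entry**. It is zero on channels of other types. In these labelings, distinct nodes are inequivalent. Shifting all marks in time shifts the field.

A *branch* is a tree whose root is unmarked and has one child. Every tree consists of a root factor $g$, either a mark or $1$, and branches $\mathsf b_1,\dots,\mathsf b_n$ with $n\ge0$.

For branches of root type $j$, let $\Sigma(\mathsf b,\mathsf b')$ be the limiting expected product of their fields at a uniform site of type $j$. It exists by Lemma 5, and it is positive semidefinite and shift-invariant. Let $\Omega_j$ be generated by $y$ and an independent centered Gaussian family $(\chi_{\mathsf b})$ with covariance $\Sigma$. Let $\mathcal G_j$ be the closed span of this family. The *limit* of a tree is
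$$g\cdot{:}\chi_{\mathsf b_1}\cdots\chi_{\mathsf b_n}{:}\,,$$
where the colons denote the Wick product.

**Lemma 6.** At a uniform site of type $j$, the joint moments of tree fields converge to those of their limits. At two independent uniform sites, the limiting moments factorize.

*Proof.* Join the trees at their root $o$ and consider a contributing pairing. Call an edge *outer* if its partner is not in its own arm. The partner then lies in another tree.

We first show that every non-root leaf $v$ is equivalent to a vertex $v'$ of another tree. In Regime II, this holds because $v$ is marked and is inequivalent to the other nodes of its tree, including $o$. In Regime I, consider the last edge of the geodesic from $o$ to $v$ in the glued tree. The original path from $o$ to $v$ crosses it exactly once. The corresponding edge is therefore outer, and its partner supplies $v'$.

Thus $L(o,v)=L(o,v')$. Fix a branch $\mathsf b$ and a block with nonzero count along its first arm. Arms share no entries, so this block lies in the support of $L(o,v)$ for every leaf $v$ of $\mathsf b$. Its second edge must lie in the branch containing $v'$. Hence all leaves of $\mathsf b$ are equivalent to vertices of a single branch $\mathsf b'$.

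Each outer edge of $\mathsf b$ has count $\pm1$ in $L(o,v)$ for any leaf $v$ below it, so its partner lies in $\mathsf b'$. The same argument applies to $\mathsf b'$. The branches are therefore matched in couples from different trees, and the edges of each couple are paired among themselves.

Non-root nodes in different couples are inequivalent, since their vectors $L(o,\cdot)$ are nonzero and have disjoint supports. So (16) equals
$$\mathbb E\Big[\prod g\Big]\sum_{\text{matchings}}\ \prod_{\text{couples}}\Sigma(\mathsf b,\mathsf b'),$$
where no couple lies within one tree. This is the diagram formula for Wick products (Janson, 1997, Ch. 3).

With two roots, $v'$ lies in the component of $v$. No couple joins the two components, so the moments factorize. $\square$

Expanding the square and applying Lemma 6 shows that each tree field is asymptotically equal, in mean square, to the corresponding polynomial in its root mark and branch fields. Empirical moments of marks and branch fields converge in probability, by the two-site statement. Their limit law is that of a bounded vector and an independent Gaussian vector, so it is determined by its moments. Hence empirical averages of continuous functions of polynomial growth converge. This proves Lemma 3(2) for finite linear combinations of trees.

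By the Wiener chaos decomposition, tree limits span a dense subspace of $\mathcal H$. Say that $\mathbf F$ *represents* $f$ if for every $\varepsilon>0$ there is a finite combination of trees, with field $\mathbf P$ and limit $p$, such that
$$\|p-f\|\le\varepsilon,\qquad\limsup\mathbb E\|\mathbf F-\mathbf P\|^2\le\varepsilon^2.$$
Every $f$ has a representative: take approximating combinations whose index grows sufficiently slowly with the problem size. Expected inner products of representatives converge, and Lemma 3(2) extends to them by Cauchy–Schwarz. Truncation shows that $\mathbf X^0$ represents $x$.

### B.3 Multiplication by the design

Call a tree *reduced* if it is not a branch and, in Regime II, is not a single unmarked vertex. The limits of reduced trees span a dense subspace of $\mathcal D$. In the next lemma, a single output vertex with a centered mark also counts as a reduced tree.

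**Lemma 7.** Join the roots $\rho,\rho'$ of two reduced trees $\mathsf t,\mathsf t'$ by an unmarked path, rooted at any of its input vertices. Restrict the labelings only by the rules within each of the two trees. Then the path is null in every contributing pairing.

*Proof in Regime II.* Every marked node $v$ of $\mathsf t$ is equivalent to a marked node $v'$ of $\mathsf t'$, and conversely.

Every arm of $\mathsf t$ lies between two marked nodes $v_1,v_2$. Indeed, there is a marked leaf below it, and its upper end is either marked or has another marked leaf below it. Since $L(v_1,v_2)=L(v_1',v_2')$, each edge of the arm is paired within the arm or into $\mathsf t'$. The symmetric statement holds for $\mathsf t'$. So the joining path is paired within itself.

For any marked node $v$ of $\mathsf t$,
$$L(\rho,\rho')=L(\rho,v)+L(v',\rho').$$
The left side is supported on blocks of the path, and the right side on blocks of the trees. Hence both vanish.

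*Proof in Regime I.* Suppose that $\rho\ne\rho'$ in the glued tree. The path covers each edge of the geodesic $[\rho,\rho']$ once, and every other edge an even number of times. The geodesic needs a second cover, so one of the trees, say $\mathsf t$, has an edge.

We claim that the image of $\mathsf t'$ contains $\rho$. If $\rho$ is marked, it must be equivalent to a marked node of $\mathsf t'$, and the claim follows. Otherwise two arms leave $\rho$. Each is non-null, so each covers some edge at $\rho$ exactly once. These two edges are distinct, so one lies off the geodesic. Its second cover belongs neither to $\mathsf t$ nor to the path, and therefore belongs to $\mathsf t'$.

So $\mathsf t'$ covers the geodesic, and in particular has an edge. By symmetry, $\mathsf t$ also covers the geodesic. The geodesic is then covered three times, which is impossible in a pairing. $\square$

Let $\Pi_j$ project onto the channels of type $j$. A *word* is an operator
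$$\mathbf M=\Pi_{j_0}\mathbf H\Pi_{j_1}\cdots\mathbf H\Pi_{j_n}.$$
It corresponds to a path with $2n$ edges. Write $M$ for the same word in $\Lambda$.

The null pairings of this path are those that pair each $\mathbf A$ with an $\mathbf A^{\mathsf T}$. By Wick's formula for complex Gaussians, their factors $m(\pi)$ sum to $\mathbb EM_{j_0j_n}$. In Regime I this also uses convergence of Wishart moments to Marchenko–Pastur moments. The matrix $\mathbb EM$ is real and diagonal.

Let $\mathbf D,\mathbf D'$ be fields of reduced trees, with limits $d,d'$. Let $\boldsymbol\Xi_g$ be the array obtained by applying a centered noise mark $g$. Then
$$\begin{aligned}
\mathbb E\langle\mathbf D',\mathbf{MD}\rangle&\to\langle d',(\mathbb EM)d\rangle,\\
\mathbb E\langle\mathbf D',\mathbf{MA}^{\mathsf T}\boldsymbol\Xi_g\rangle&\to0,\\
\mathbb E\langle\mathbf A^{\mathsf T}\boldsymbol\Xi_{g'},\mathbf{MA}^{\mathsf T}\boldsymbol\Xi_g\rangle&\to N^{-1}\mathbb E\,\mathrm{tr}(M\Lambda)\ \mathbb E[gg'].
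\end{aligned}\tag{17}$$
For the first and third limits, Lemma 7 makes the joining path null, and contracting it factorizes (16). For the second, the joining path has odd length and cannot be null.

For $n\ge1$, split $\mathbf{MD}$ into three sums according to the labeling of the new path.

- **The path is null.** This sum is $\nu\,\mathbf D$, where $\nu$ is the total weight of the null paths at the site. It is empty unless $j_0=j_n$. In a pairing, each null path is paired within itself. So Lemma 5 gives $\mathbb E\nu^p\to(\mathbb EM_{j_0j_0})^p$ for all $p$. By Hölder's inequality, the sum represents $(\mathbb EM)d$.
- **The path is not null and shares an entry with the tree.** The second moment of this sum tends to zero. Indeed, in the doubled diagram, Lemma 7 forces the joining path to be paired within itself.
- **All other labelings.** This sum is the field of a branch.

Thus $\mathbf{MD}$ represents an element of $(\mathbb EM)d+\mathcal G$. This also holds trivially for $n=0$. The field $\mathbf{MA}^{\mathsf T}\boldsymbol\Xi_g$ is itself the field of a branch.

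### B.4 Completion of the proof

Let $\Gamma,\Gamma'$ be polynomial symbols. Substituting the time shift for $e^{i\omega}$ and $\mathbf H$ for $\Lambda$ gives operators $\boldsymbol\Gamma,\boldsymbol\Gamma'$. For a finite combination $d$ of reduced trees, let $\Gamma\bullet d$ be the element represented by $\boldsymbol\Gamma\mathbf D$. Let $\Gamma'\bullet w_g\in\mathcal G$ be the element represented by $\boldsymbol\Gamma'\mathbf A^{\mathsf T}\boldsymbol\Xi_g$.

The transpose of a word corresponds to $M^*$. Applying (17) at all time lags therefore gives Lemma 3(3), with $\mathbb Eg^2$ in place of $\sigma^2$. Section B.3 also gives
$$\Gamma\bullet d-(\mathbb E\Gamma)\star d\in\mathcal G.\tag{18}$$
Part 5 for trigonometric polynomials and part 6 hold by construction.

The formula in part 3 determines the norms of these elements. So they depend only on the symbols, on $d$ and on $g$, and they extend by continuity. First extend to all $d\in\mathcal D$, and let $g$ tend in $L^2$ to the noise variable. Then extend to all symbols, using $\rho=\mathrm{Leb}+\sum_l\mu_{d_l}$.

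The noise entries are independent and centered, and $k\le T$. Hence
$$\mathbb E\|\mathbf A^{\mathsf T}(\boldsymbol\Xi-\boldsymbol\Xi_g)\|^2=\mathbb E\big(\Xi_{it}-g(\Xi_{it})\big)^2.$$
So $\mathbf A^{\mathsf T}\boldsymbol\Xi$ represents $w=\lim_gI\bullet w_g$, which completes part 1.

Part 3 and (18) pass to the limit, and (18) gives part 4. Part 5 follows by approximating $h$ boundedly and $\rho$-a.e. by trigonometric polynomials.

For part 6, choose the polynomial symbols so that their products with $\Lambda$ converge as well. For each of them, choose sufficiently accurate approximations of $d$ and of the noise. Letting the index of approximation grow sufficiently slowly with the problem size gives a single sequence $\mathbf F$ for which $\mathbf F$ and $\mathbf{HF}$ represent the required elements. $\square$
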